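\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\T}{\intercal}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hG}{\widehat\Gamma}

\begin{document}

\title{The Limits of Element-Wise and Polynomial-Time\\ Covariance Estimation for Heavy-Tailed Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Gaussian data, the sample covariance matrix is computed one pair of variables at a time and is accurate on every principal submatrix. We ask whether a robust estimator can play this role under heavy tails, and give two negative answers. First, we determine the minimax spectral risk over \emph{all} element-wise estimators. Under bounded kurtosis it is $1\wedge d/(\sqrt n\log d)$, against $\sqrt{d/n}$ for unrestricted estimators. Under $p>4$ moments it is $1\wedge(\sqrt{d/n}+d\,n^{2/p-1})$, so no element-wise robustification improves the rate of the sample covariance matrix. Second, under the bipartite planted clique conjecture, no polynomial-time estimator of any form attains the Gaussian rate on $s\times s$ submatrices. Under bounded kurtosis, consistency is statistically possible with about $s\log d$ observations, but requires $s^{6/5-o(1)}$ in polynomial time. A polynomial gap remains for every finite number of moments. We apply the first result to bandable covariance matrices.
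\end{abstract}

\noindent{\bf Keywords}: Computational lower bound, covariance estimation, element-wise estimator, heavy-tailed data, minimax rate, truncation.

\section{Introduction}

Many procedures for large covariance matrices have two stages. A pilot estimator is computed, and it is then banded, tapered, thresholded or passed to an eigensolver. For Gaussian data the pilot is the sample covariance matrix, which has two virtues. Each entry is computed from two variables only. It is also accurate at every scale: if the spectrum is bounded and $s\log d\le n$, its spectral error on all $s\times s$ principal submatrices is $O(\sqrt{s\log(d)/n})$.

Under heavy tails the pilot has to be replaced. Ke, Minsker, Ren, Sun and Zhou (2019) offer two replacements, an element-wise truncated estimator for the max norm and a spectrum-wise truncated estimator for the spectral norm. They point out that the second is not a suitable pilot for tapering, because it is not calibrated for small submatrices. In their discussion they ask for one estimator with both guarantees, and obtain one by intersecting two confidence sets. Behind these observations lies a broader question. Is there a full substitute for the sample covariance matrix under heavy tails, simple to compute and accurate at every scale?

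We show that there is none, for two meanings of ``simple''. The first is that each entry be computed from its own two variables, by an arbitrary rule. We find the exact minimax spectral rate for this class under $p\ge4$ moments. With four moments, consistency requires about $d^2/\log^2d$ observations instead of $d$. With more than four, the sample covariance matrix is already the best member of the class. The second meaning is polynomial running time. Here we prove, under a planted clique conjecture, that the Gaussian rate on submatrices of intermediate size is missed by a polynomial factor. This gap is caused by the tails alone. It involves no contamination and no exponentially small failure probability, and it is absent for Gaussian data.

Section~\ref{sec:example} illustrates the difficulty with an example. Sections~\ref{sec:element} and~\ref{sec:poly} contain the two main theorems, Section~\ref{sec:band} treats bandable matrices, and Section~\ref{sec:disc} lists what remains open. All proofs are in the supplementary material.

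\subsection{Overview of the previous work}

Building a robust covariance matrix from pairs of variables goes back to Gnanadesikan and Kettenring (1972). Huber-type, truncated and median-of-means versions attain the rate $\sqrt{\log(d)/n}$ in the max norm (Avella-Medina et al., 2018; Ke et al., 2019). This gives only $d\sqrt{\log(d)/n}$ in the spectral norm. For elliptical distributions that conversion is wasteful. The sine transform of Kendall's tau is element-wise, yet it estimates a correlation matrix with bounded spectrum at the rate $\sqrt{d\log(d)/n}$ (Wegkamp and Zhao, 2016; Han and Liu, 2017). Similar bounds hold on submatrices (Han and Liu, 2017; Barber and Kolar, 2018). We know of no earlier lower bound for the whole class of element-wise estimators under moment conditions.

Estimators that use all coordinates jointly attain $\sqrt{d\log(d)/n}$ under bounded kurtosis (Minsker, 2018; Ke et al., 2019). Mendelson and Zhivotovskiy (2020) improved the dependence on the confidence level, and Abdalla and Zhivotovskiy (2022) and Oliveira and Rico (2024) removed the logarithm. The sample covariance matrix under $p>4$ moments was analyzed by Tikhomirov (2018). We use a mean-square bound of this type due to Jirak et al.\ (2024).

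Evidence of computational hardness is available under adversarial contamination (Diakonikolas, Kane and Stewart, 2017; Brennan and Bresler, 2020), and for median-of-means methods at exponentially high confidence (Cherapanamjeri et al., 2020). It is also hard, under planted clique assumptions, to detect a sparse spike or to certify or approximate a sparse spectral norm (Berthet and Rigollet, 2013; Wang, Berthet and Plan, 2016; Tang, Han and Zhang, 2026). None of this prevents \emph{estimation} in that norm, as the Gaussian case shows. Our reduction borrows Gaussianization, random rotation and cloning from Ma and Wu (2015), Brennan, Bresler and Huleihel (2018) and Brennan and Bresler (2020). Its sparsification step is in the spirit of Hajek, Wu and Xu (2015).

\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_*$ for the nuclear norm. For a $d\times d$ matrix $A$, let $\|A\|_{(s)}=\max_{|S|\le s}\|A_{SS}\|_2$, so that $\|A\|_{(d)}=\|A\|_2$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\gamma_p$ be the $L_p$ norm of a standard normal variable.

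Throughout, $p\ge4$ and $\kappa>\gamma_p$ are fixed and $n,d\ge2$. The class $\cP_p$ consists of the laws of random vectors $X\in\RR^d$ whose mean $\mu$ and covariance matrix $\Sigma$ satisfy
\[
\|\Sigma\|_2\le1,\qquad (\E|\langle X-\mu,u\rangle|^p)^{1/p}\le\kappa\,(u^\T\Sigma u)^{1/2}\quad\text{for all }u\in\RR^d .
\]
For $p=4$ this bounds the kurtosis of every projection by $\kappa^4>3$. For an estimator based on i.i.d.\ observations $X_1,\dots,X_n$, put
\[
\cR_s(\hS)=\sup_{P\in\cP_p}\big(\E\|\hS-\Sigma\|_{(s)}^2\big)^{1/2},\qquad \cR(\hS)=\cR_d(\hS).
\]
Let $m=\lfloor n/2\rfloor$ and $Z_i=(X_{2i-1}-X_{2i})/\sqrt2$ for $i\le m$. These vectors are centered with covariance $\Sigma$, and $\E\langle Z_i,u\rangle^4\le(\kappa^4+3)/2\le\kappa^4$ for unit $u$. Unless stated otherwise, the constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $p$ and $\kappa$.

\section{Motivating example: a dilemma for element-wise truncation}\label{sec:example}

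Fix $a\ge1$. Let $X=0$ with probability $1-a^{-4}$. Otherwise, let its coordinates be independent, equal to $2a$ with probability $1/3$ and to $-a$ with probability $2/3$. Then $\E X=0$, $\Sigma=2a^{-2}I_d$, and every unit projection has fourth moment at most $12$. Estimate $\Sigma$ by averaging the products $X_{ik}X_{i\ell}$ after clipping them to $[-\tau,\tau]$, where $\tau\ge2$.

If $\tau>4\sqrt n$, take $a=n^{1/4}$, so that nothing is clipped. With probability at least $1-e^{-1}$ some observation is nonzero, and then the spectral error is at least $(d-2)/\sqrt n$. If $\tau\le4\sqrt n$, take $a^2=\tau/2$. Now every entry has bias at most $-4/(9\tau)$. These biases share a sign, so the bias matrix has spectral norm at least $d/(9\sqrt n)$.

Keeping a large observation thus creates a spike, while clipping destroys a cancellation between large and small values. One might hope to escape by a smoother, recentered or data-driven rule. The next section shows how little can be gained.

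\section{Element-wise estimators under the spectral norm}\label{sec:element}

\subsection{The minimax rate}

\begin{definition}[Element-wise estimator]
An estimator $\hS=(\widehat\sigma_{k\ell})$ is \emph{element-wise} if each $\widehat\sigma_{k\ell}$ is a measurable function of $(X_{ik},X_{i\ell})_{i\le n}$ and of a random seed independent of the data. The function may depend on $k,\ell,n,d,p$ and $\kappa$.
\end{definition}

This covers the sample covariance matrix and estimators based on pairwise ranks. It covers the element-wise truncated, Huber-type and median-of-means estimators of Ke et al.\ (2019), including their entry-by-entry automatic tuning. The class is closed under banding, tapering and thresholding at fixed levels.

\begin{theorem}\label{thm:element}
For all $n,d\ge2$,
\[
\inf_{\hS\ \text{\rm element-wise}}\cR(\hS)\ \asymp\
\begin{cases}
\displaystyle 1\wedge\frac{d}{\sqrt n\,\log d}, & p=4,\\[3mm]
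\displaystyle 1\wedge\bigg(\sqrt{\frac dn}+\frac{d}{n^{1-2/p}}\bigg), & p>4.
\end{cases}
\]
The rate is attained by the better of the zero matrix and, for $p=4$, the estimator \eqref{eq:est} below or, for $p>4$, the sample covariance matrix.
\end{theorem}

Under bounded kurtosis, the crude passage from the max norm to the spectral norm is therefore sharp up to logarithms. For $p>4$, element-wise consistency holds exactly when $n/d^{p/(p-2)}\to\infty$. The heavy-tailed terms come from the following localized lower bound.

\begin{proposition}\label{prop:lower}
Let $1\le q\le d/2$ be an integer and $0<\lambda\le1$. Let $\cP'$ consist of the laws in $\cP_p$ whose off-diagonal covariances lie in $[0,\lambda/q]$ and vanish outside the leading $2q\times2q$ block. Put $\omega=\sqrt n\log(2q)$ if $p=4$, and $\omega=n^{1-2/p}$ if $p>4$. Then every element-wise estimator satisfies
\[
\sup_{P\in\cP'}\big(\E\|\hS-\Sigma\|_2^2\big)^{1/2}\ge c\,\min\{\lambda,\ q/\omega\}.
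\]
\end{proposition}

The proof superposes the skewed laws of Section~\ref{sec:example} at geometrically spaced scales. At the smallest scale, an accurate estimator must respond to a pair $(x,y)$ like the product $xy$. Each skewed law forces this behavior to persist to the next scale, and at the largest scale it produces a spike. Formally, we use the information inequality method of Hodges and Lehmann (1951). The score is replaced by a matrix of small nuclear norm that no function of two coordinates can tell from it.

\begin{remark}\label{rem:dev}
Our lower bounds also apply to deviation inequalities. Suppose that $\|\hS-\Sigma\|_{(s)}\le\epsilon\le1$ with probability at least $1-\delta$, uniformly over $\cP_p$. Clipping the entries to $[-2,2]$ leaves the error on this event unchanged, and gives $\cR_s\le\epsilon+3s\sqrt\delta$. It preserves the element-wise property and polynomial running time. Hence an inverse polynomial failure probability, such as $\delta=(nd)^{-2}$, is already covered.
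\end{remark}

\subsection{Logarithmically truncated estimator}

The factor $\log d$ in Theorem~\ref{thm:element} is gained by truncating very slowly. Let $\chi$ be the even continuous function that equals $1$ on $[0,d^{-1/6}]$, vanishes on $[d^{-1/12},\infty)$, and is linear in $\log x$ in between. With $y_i=Z_i/(\kappa m^{1/4})$, define
\begin{equation}\label{eq:est}
\widehat\sigma_{k\ell}=\frac1{2m}\sum_{i=1}^m Z_{ik}Z_{i\ell}\big\{I(|y_{ik}|\le1)\,\chi(y_{i\ell})+I(|y_{i\ell}|\le1)\,\chi(y_{ik})\big\}.
\end{equation}
Since $\chi$ varies slowly, weighting each coordinate by it is close to rescaling the whole vector, which is what spectrum-wise truncation does. Applying $\chi$ to only one factor of each product keeps the bias small.

\section{Polynomial-time estimators on principal submatrices}\label{sec:poly}

We now allow every entry to use all the data. If computation is free, one estimator is nearly optimal at all scales. The argument is standard and is included for completeness.

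\begin{proposition}\label{prop:stat}
There is an estimator with $\cR_s(\hS)\le C\sqrt{s\log(nd)/n}$ for all $1\le s\le d$.
\end{proposition}

The max norm and the spectral norm can be combined efficiently, since the intersection used by Ke et al.\ (2019, Section 7) is a convex set with a short semidefinite description. The obstruction lies at the scales in between. It rests on the following conjecture of Brennan and Bresler (2020).

\begin{conjecture}[Bipartite planted clique]\label{conj}
Let $M_1,M_2\to\infty$ be polynomially related, and let $k_1=o(\sqrt{M_1})$ and $k_2=o(\sqrt{M_2})$. Under the null hypothesis we observe an $M_1\times M_2$ matrix of independent uniform signs. Under the alternative, a uniformly chosen $k_1\times k_2$ submatrix is set to $+1$. No randomized polynomial-time test has both error probabilities tending to zero.
\end{conjecture}

As is customary in such reductions, algorithms may use real arithmetic and draw Gaussian and uniform variables at unit cost.

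\begin{theorem}\label{thm:hard}
Assume Conjecture~\ref{conj}. Fix $1\le\beta<3p/(3p-2)$, and let $d=s^6$ and $s\to\infty$.
\begin{enumerate}
\item[(i)] If $n=\lfloor s^\beta\rfloor$, no randomized polynomial-time estimator satisfies $\cR_s(\hS)\to0$.
\item[(ii)] If $p=4$ and $n=\lfloor s^{\beta'}\rfloor$ for a fixed $\beta'\ge\beta$, no such estimator satisfies $\cR_s(\hS)=o\big(\sqrt{s^\beta/n}\big)$.
\end{enumerate}
\end{theorem}

For $\beta>1$, Proposition~\ref{prop:stat} shows that the goals in (i) and (ii) are statistically attainable. Under bounded kurtosis, the optimal rate is $s^{1/2}/\sqrt n$ up to logarithms, whereas no exponent below $3/5$ is attainable in polynomial time.

An accurate estimator does not directly reveal a sparse spike, because the norm $\|\cdot\|_{(s)}$ of its output is itself hard to evaluate. Our reduction reads a single entry instead. Each heavy-tailed observation has many large coordinates, which form spurious spikes. An accurate estimator must therefore discount the event that two coordinates are large together. We build a true spike entirely out of such events. The estimator must then treat a correlated pair differently according to whether or not it belongs to a correlated group of size $s$, and this solves the planted problem.

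\section{Application to bandable covariance matrix estimation}\label{sec:band}

For $\alpha,M>0$, let $\cP_{p,\alpha}$ consist of the laws in $\cP_p$ with
\[
\max_\ell\sum_{k:\,|k-\ell|>h}|\sigma_{k\ell}|\le Mh^{-\alpha}\quad\text{for all }h\ge1 .
\]
Suppose that $d\ge n$ is polynomial in $n$. For Gaussian data, the tapered sample covariance matrix attains the minimax rate $n^{-\alpha/(2\alpha+1)}$ (Cai, Zhang and Zhou, 2010). Ke et al.\ (2019, Section 5.1) recover this rate under bounded kurtosis, up to a logarithm, by spectrum-wise truncation of overlapping blocks. Some joint use of coordinates turns out to be necessary.

\begin{corollary}\label{cor:band}
Let $d\ge n$ with $n$ sufficiently large. Every element-wise estimator satisfies
\[
\sup_{P\in\cP_{p,\alpha}}\big(\E\|\hS-\Sigma\|_2^2\big)^{1/2}\ge c\times
\begin{cases}(n\log^2n)^{-\alpha/(2\alpha+2)},&p=4,\\ n^{-(1-2/p)\alpha/(\alpha+1)},&p>4,\end{cases}
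\]
where $c$ depends only on $p,\kappa,\alpha$ and $M$.
\end{corollary}

Thus no tapering of any element-wise pilot attains the Gaussian rate when $p<4+2/\alpha$. For $p=4$ the exponent is sharp. Banding the element-wise truncated estimator at width $h$ has error of order $h\sqrt{\log(nd)/n}+h^{-\alpha}$, which is $\{\log(nd)/n\}^{\alpha/(2\alpha+2)}$ for the best $h$.

\section{Discussion}\label{sec:disc}

The coexistence of element-wise, spectrum-wise and block-wise truncation in the literature is not an artifact of the analysis. Element-wise rules lose a polynomial factor in the spectral norm. Under Conjecture~\ref{conj}, every efficient rule loses one on submatrices of some size. An efficient robust pilot must therefore be chosen with its intended use in mind.

Theorem~\ref{thm:element} is unconditional and sharp. Theorem~\ref{thm:hard} is conditional, and we do not claim that its exponent is sharp. For $p=4$, the element-wise truncated estimator is consistent in $\|\cdot\|_{(s)}$ once $n\gg s^2\log(nd)$, so the computational threshold lies between $s^{6/5}$ and $s^2$ up to subpolynomial factors. Its exact location is open. We have also not treated $2<p<4$, or guarantees that are required to hold only with constant probability.

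\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Abdalla, P. and Zhivotovskiy, N. (2022). Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.
\item Avella-Medina, M., Battey, H., Fan, J. and Li, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. \emph{Biometrika} 105.
\item Barber, R. F. and Kolar, M. (2018). ROCKET: robust confidence intervals via Kendall's tau for transelliptical graphical models. \emph{Ann. Statist.} 46.
\item Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}.
\item Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}.
\item Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}.
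\item Cai, T. T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. \emph{Probab. Theory Related Fields} 161.
\item Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. \emph{Ann. Statist.} 38.
\item Cherapanamjeri, Y., Hopkins, S. B., Kathuria, T., Raghavendra, P. and Tripuraneni, N. (2020). Algorithms for heavy-tailed statistics: regression, covariance estimation, and beyond. \emph{STOC}.
\item Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44.
\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.
\item Gnanadesikan, R. and Kettenring, J. R. (1972). Robust estimates, residuals, and outlier detection with multiresponse data. \emph{Biometrics} 28.
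\item Hajek, B., Wu, Y. and Xu, J. (2015). Computational lower bounds for community detection on random graphs. \emph{COLT}.
\item Han, F. and Liu, H. (2017). Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. \emph{Bernoulli} 23.
\item Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cram\'er--Rao inequality. \emph{Proc. Second Berkeley Symp.}
\item Jirak, M., Minsker, S., Shen, Y. and Wahl, M. (2024). Concentration and moment inequalities for heavy-tailed random matrices. arXiv:2407.12948.
\item Kalton, N. J. and Peck, N. T. (1979). Twisted sums of sequence spaces and the three space problem. \emph{Trans. Amer. Math. Soc.} 255.
\item Ke, Y., Minsker, S., Ren, Z., Sun, Q. and Zhou, W.-X. (2019). User-friendly covariance estimation for heavy-tailed distributions. \emph{Statist. Sci.} 34. arXiv:1811.01520.
\item Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Ann. Statist.} 43.
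\item Mendelson, S. and Zhivotovskiy, N. (2020). Robust covariance estimation under $L_4$--$L_2$ norm equivalence. \emph{Ann. Statist.} 48.
\item Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.} 46.
\item Oliveira, R. I. and Rico, Z. F. (2024). Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. \emph{Ann. Statist.} 52.
\item Tang, R., Han, Y. and Zhang, A. R. (2026). From reverse detection--estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966.
\item Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.}
\item Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. \emph{High Dimensional Probability VII}.
\item Wang, T., Berthet, Q. and Plan, Y. (2016). Average-case hardness of RIP certification. \emph{NeurIPS}.
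\item Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. \emph{Bernoulli} 22.
\end{list}}

\newpage
\section*{Supplementary Material}
\appendix

\section{A preliminary reduction}

Both lower bounds use the following lemma.

\begin{lemma}\label{lem:embed}
Let $Y$ be centered with covariance $\Gamma$, and suppose that $(\E|\langle Y,u\rangle|^p)^{1/p}\le B$ for all unit $u$, where $B\ge1$. Let $G\sim N(0,I_d)$ be independent of $Y$, and let $\eta=\min\{1,\kappa-\gamma_p\}/B$. Then the law of $X=(G+\eta Y)/\sqrt2$ belongs to $\cP_p$, and $\Sigma=(I_d+\eta^2\Gamma)/2$.
\end{lemma}

\begin{proof}
Since $\|\Gamma\|_2\le B^2$, we have $I_d/2\preceq\Sigma\preceq I_d$. For unit $u$, the $L_p$ norm of $\langle X,u\rangle$ is at most $(\gamma_p+\eta B)/\sqrt2\le\kappa/\sqrt2$.
\end{proof}

By simulating the Gaussian vectors, any estimator $\hS$ yields an estimator $\hG=(2\hS-I_d)/\eta^2$ based on copies of $Y$. Its error is $2/\eta^2$ times that of $\hS$. It is element-wise, or runs in polynomial time, whenever $\hS$ does.

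\section{Proofs for Section~\ref{sec:element}}

\subsection{Proof of Proposition~\ref{prop:lower}}

An estimator may ignore observations, so after adjusting $c$ we may assume that $n\ge4^p$.

\medskip\noindent\emph{Step 1: scales.}
Put $\Lambda_L=\sum_{j=0}^{L-1}2^{-(p-4)j/2}$. This equals $L$ if $p=4$ and is bounded if $p>4$. Let $L$ be the largest integer in $[1,\log_2(2q)]$ with $2^{-L}(n/\Lambda_L)^{1/p}\ge2$, and write $\Lambda=\Lambda_L$. Define
\[
a_r=2^{r-L}(n/\Lambda)^{1/p}\ \ (0\le r\le L),\qquad \pi_0=a_0^{-p},\qquad \pi_r=\frac{2^{(p+4)(L-r)/2}}{n}\ \ (1\le r\le L).
\]
Direct substitution gives
\begin{equation}\label{eq:sums}
\sum_{r=1}^L\pi_ra_r^p=1,\qquad \sum_{r=1}^L\frac1{\pi_ra_r^4}=\frac{n\Lambda}{a_L^4}.
\end{equation}
As $a_r\ge2$, it follows that $\sum_{r=0}^L\pi_r<1$. If $L=\lfloor\log_2(2q)\rfloor$, then $a_0\le n^{1/p}/q$. Otherwise the maximality of $L$ and the bound $\Lambda_{L+1}\le2\Lambda_L$ give $a_0\le5$. In both cases, $t_0:=\min\{\lambda,a_0^{2-p}\}/q$ satisfies
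\begin{equation}\label{eq:t0}
qt_0\ge c\min\{\lambda,\ q/\omega\}.
\end{equation}

\medskip\noindent\emph{Step 2: distributions.}
For $0\le t\le t_0$ we define a vector $Y$ supported on the first $2q$ coordinates. Draw a level $J$ with $\PP(J=r)=\pi_r$ for $0\le r\le L$, and set $Y=0$ with the remaining probability. Draw independent uniform signs $\varepsilon$ and $\varepsilon'$. Given $(J,\varepsilon,\varepsilon')$, the $2q$ coordinates are independent, with the following laws.
\begin{itemize}
\item If $J=0$, each takes the values $\pm a_0$ and has mean $\varepsilon\sqrt{t/\pi_0}$. This is possible because $t/\pi_0\le a_0^2/q$.
\item If $J=r\ge1$, each of the first $q$ equals $\varepsilon a_r$ with probability $1/3$ and $-\varepsilon a_{r-1}$ with probability $2/3$. The next $q$ are defined in the same way with $\varepsilon'$. All have conditional mean zero.
\end{itemize}
Let $u$ be a unit vector. At level $r$, the conditional mean of $\langle Y,u\rangle$ is at most $\sqrt2\,a_r$ in absolute value. By Hoeffding's lemma, its centered part is sub-Gaussian with parameter $a_r$. Hence $\E_t|\langle Y,u\rangle|^p\le C\sum_{r=0}^L\pi_ra_r^p=2C$. Also $\E_tY=0$, and $\Gamma_{k\ell}=t$ for distinct $k,\ell\le2q$.

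The laws produced from these by Lemma~\ref{lem:embed} belong to $\cP'$. It therefore suffices to bound from below
\[
R=\sup_{0\le t\le t_0}\big(\E_t\|\hG-\Gamma\|_2^2\big)^{1/2}
\]
for an element-wise $\hG$. We may assume that $R<\infty$.

\medskip\noindent\emph{Step 3: a substitute for the score.}
From now on $k\le q<\ell\le2q$. Define the signed measures $D_r=(\delta_{a_r}-\delta_{-a_r})/(2a_r)$, where $\delta_x$ is a point mass. Only level $0$ depends on $t$, and the law of $(Y_k,Y_\ell)$ is
\begin{equation}\label{eq:nu}
\nu_t=\nu_0+t\,D_0\otimes D_0 .
\end{equation}
Let $f_r(y)=y\,I(|y|=a_r)/a_r^2$. Given $J=r\ge1$, the pairs $(\varepsilon,Y_k)$ and $(\varepsilon',Y_\ell)$ are independent and have the same law. For every function $h$,
\begin{gather*}
\E[f_r(Y_k)h(Y_k)\mid J=r]=\tfrac13D_r(h),\qquad \E[f_{r-1}(Y_k)h(Y_k)\mid J=r]=\tfrac23D_{r-1}(h),\\
\E[\varepsilon\,h(Y_k)\mid J=r]=\tfrac13a_r\,(D_r-D_{r-1})(h).
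\end{gather*}
Define
\[
u_k=\sum_{r=1}^L\frac{9\,I(J=r)}{\pi_ra_r}\,\varepsilon'f_r(Y_k),\qquad
v_\ell=\sum_{r=1}^L\frac{9\,I(J=r)}{2\pi_ra_r}\,\varepsilon f_{r-1}(Y_\ell),
\]
and
\[
w_{k\ell}=\frac{9\,I(J=L)}{\pi_L}f_L(Y_k)f_L(Y_\ell)-u_k-v_\ell .
\]
For any function $h$ of two variables, the three identities above show that $\E_t[w_{k\ell}h(Y_k,Y_\ell)]$ is the integral of $h$ against
\begin{equation}\label{eq:tele}
D_L\otimes D_L-\sum_{r=1}^L\big\{D_r\otimes(D_r-D_{r-1})+(D_r-D_{r-1})\otimes D_{r-1}\big\}=D_0\otimes D_0 ,
\end{equation}
since the sum telescopes. In particular $\E_tw_{k\ell}=0$.

Let $W$ be the $q\times q$ matrix obtained by summing $(w_{k\ell})$ over the $n$ observations. After averaging over its seed, $\hG_{k\ell}$ is a function of $n$ independent draws from the finitely supported law $\nu_t$. This is the only use of the element-wise property. By \eqref{eq:nu}, \eqref{eq:tele} and the product rule,
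\begin{equation}\label{eq:score}
\frac{\mathrm d}{\mathrm dt}\E_t\hG_{k\ell}=\E_t[\hG_{k\ell}W_{k\ell}]=\E_t[(\hG_{k\ell}-t)W_{k\ell}].
\end{equation}

\medskip\noindent\emph{Step 4: the nuclear norm of $W$.}
The number $N_L$ of observations at level $L$ is binomial with parameters $(n,1/n)$, so $\E N_L^2\le2$. The first term of $w_{k\ell}$ contributes $N_L$ matrices of rank at most one, each of nuclear norm at most $9nq/a_L^2$. The variables $u_k$ and $v_\ell$ are centered, and by \eqref{eq:sums},
\[
\E u_k^2=27\,n\Lambda/a_L^4,\qquad \E v_\ell^2=54\,n\Lambda/a_L^4 .
\]
Even after summation over the observations, the $u$-terms form a matrix of rank at most one, as do the $v$-terms. Their nuclear norms thus equal their Frobenius norms. Consequently
\[
\big(\E_t\|W\|_*^2\big)^{1/2}\le\frac{qn}{a_L^2}\big(9\sqrt2+\sqrt{27\Lambda}+\sqrt{54\Lambda}\big)\le26\,q\,n^{1-2/p}\Lambda^{1/2+2/p}\le Cq\omega .
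\]

\medskip\noindent\emph{Step 5: conclusion.}
Let $g(t)=q^{-1}\sum_{k\le q<\ell\le2q}\E_t\hG_{k\ell}$. Then $|g(t)-qt|\le R$. By \eqref{eq:score}, the duality of the spectral and nuclear norms, and the Cauchy--Schwarz inequality, $g'(t)\le CR\omega$. Therefore
\[
qt_0-2R\le g(t_0)-g(0)\le CR\omega t_0 ,
\]
so that $R\ge\min\{qt_0/4,\ q/(2C\omega)\}$. Together with \eqref{eq:t0}, this proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:element}}

\emph{Lower bounds.} Apply Proposition~\ref{prop:lower} with $q=\lfloor d/2\rfloor$ and $\lambda=1$. For $p>4$, combine it with the classical lower bound $c(1\wedge\sqrt{d/n})$, which holds for all estimators over the Gaussian laws with $\|\Sigma\|_2\le1$ (see, for example, Cai, Ma and Wu, 2015).

\medskip\noindent\emph{Upper bound for $p>4$.}
The zero matrix has risk at most $1$, so we may assume that $d\le cm$ for a small $c$. We use Theorem~3.1 of Jirak et al.\ (2024). It concerns i.i.d.\ centered vectors $Z_i$ whose projections have equivalent $L_p$ and $L_2$ norms for some $p>4$, with $\mathrm{tr}(\Sigma)/\|\Sigma\|_2\le cm$. It states that
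\[
\bigg(\E\Big\|\frac1m\sum_{i=1}^mZ_iZ_i^\T-\Sigma\Big\|_2^2\bigg)^{1/2}\lesssim\sqrt{\frac{\|\Sigma\|_2\,\mathrm{tr}(\Sigma)}m}+\frac{(\E\max_i\|Z_i\|_2^p)^{2/p}}m .
\]
Our $Z_i$ satisfy the norm equivalence with constant $\sqrt2\kappa$. By Minkowski's inequality $(\E\|Z_i\|_2^p)^{2/p}\le2\kappa^2d$, so the right side is $O(\sqrt{d/n}+dn^{2/p-1})$. The unbiased sample covariance matrix is the average of $m^{-1}\sum_iZ_iZ_i^\T$ over all orderings of the data. It inherits the bound by convexity.

\medskip\noindent\emph{Upper bound for $p=4$.}
Let $y$ be a copy of $y_i$, so that $m\E\langle y,u\rangle^4\le1$ for unit $u$. Define vectors $\bar y$, $\tilde y$ and $r$ by
\[
\bar y_k=y_kI(|y_k|\le1),\qquad \tilde y_k=y_k\chi(y_k),\qquad r=y-\bar y .
\]
Then $\hS-\Sigma$ is the symmetric part of $\kappa^2m^{-1/2}A$, where $A=\sum_i\bar y_i\tilde y_i^\T-m\E yy^\T$. We show that $(\E\|A\|_2^2)^{1/2}\lesssim d/\log d$.

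For the bias, write $yy^\T-\bar y\tilde y^\T=y(y-\tilde y)^\T+r\tilde y^\T$. We have $|y_\ell-\tilde y_\ell|\le d^{1/3}|y_\ell|^3$. For unit vectors $u$ and $v$, H\"older's inequality gives
\[
m\E|\langle y,u\rangle\langle y-\tilde y,v\rangle|\le d^{1/3}\sum_\ell|v_\ell|\;m\E\big(|\langle y,u\rangle||y_\ell|^3\big)\le d^{5/6}.
\]
Since $|r_k|\le y_k^4$ and $|\tilde y_\ell|\le d^{-1/12}$, the entries of $m\E r\tilde y^\T$ are at most $d^{-1/12}$ in absolute value. Hence $\|\E A\|_2\le d^{5/6}+d^{11/12}$.

For the fluctuation, let $\varrho=\|y\|_2/\sqrt d$ and $z=\tilde y-\chi(\varrho)y$. Then
\begin{equation}\label{eq:three}
\bar y\tilde y^\T=\chi(\varrho)yy^\T-\chi(\varrho)ry^\T+\bar yz^\T .
\end{equation}
We bound the centered sum of $m$ independent copies of each term.

The third term is controlled by a commutator estimate of the type used by Kalton and Peck (1979). The function $\chi$ is Lipschitz in $\log|x|$ with constant $12/\log d$, and $x^2\log^2x\le1+x^4$. Taking $x=|y_\ell|/\varrho$ gives $\varrho^2z_\ell^2\le(12/\log d)^2(\varrho^4+y_\ell^4)$. As $d\varrho^4\le\sum_\ell y_\ell^4$,
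\[
m\E\big(\|\bar y\|_2^2\|z\|_2^2\big)\le\frac{288\,d}{\log^2d}\sum_\ell m\E y_\ell^4\le\frac{288\,d^2}{\log^2d}.
\]
This bounds the expected squared Frobenius norm of the centered sum.

For the second term, $\chi(\varrho)\|y\|_2^2\le d^{5/6}$ and $m\E\|r\|_2^2\le d$. The expected squared Frobenius norm of its centered sum is thus at most $d^{11/6}$.

For the first term, recall that independent centered symmetric $d\times d$ matrices $S_i$ satisfy (Tropp, 2016)
\[
\Big(\E\big\|\textstyle\sum_iS_i\big\|_2^2\Big)^{1/2}\lesssim\sqrt{\log d}\,\big\|\sum_i\E S_i^2\big\|_2^{1/2}+\log d\,\big(\E\max_i\|S_i\|_2^2\big)^{1/2}.
\]
Here $\|S_i\|_2\le2d^{5/6}$ and $\|\sum_i\E S_i^2\|_2\le\sup_{\|u\|_2=1}m\E(\|y\|_2^2\langle y,u\rangle^2)\le d$. The contribution is $O(d^{5/6}\log d)$.

The bias and all three contributions from \eqref{eq:three} are $O(d/\log d)$. \qed

\section{Proofs for Section~\ref{sec:poly}}

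\subsection{Proof of Proposition~\ref{prop:stat}}

Take a $1/4$-net of at most $9^s$ points in the unit sphere of each $s$-dimensional coordinate subspace. Their union $\mathcal N_s$ has at most $(9d)^s$ points. Let $\epsilon_s=C\sqrt{s\log(nd)/n}$ with $C$ large, and consider only those $s$ with $\epsilon_s\le1$.

For each $u\in\mathcal N_s$, estimate $u^\T\Sigma u$ from the variables $\langle Z_i,u\rangle^2$, whose variance is at most $\kappa^4$. The median-of-means estimator has error at most $\epsilon_s$ except with probability $(9d)^{-s}/(nd)$ (Devroye et al., 2016). Output a matrix $0\preceq\hS\preceq I_d$ that agrees with all these estimates to within the respective $\epsilon_s$, or zero if there is none.

With probability at least $1-1/n$ the matrix $\Sigma$ is feasible. The net bound then gives $\|\hS-\Sigma\|_{(s)}\le4\epsilon_s$. On the complementary event, and for all other $s$, the error is at most $1$. \qed

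\subsection{Proof of Theorem~\ref{thm:hard}}

We first prove (i). Suppose that a polynomial-time estimator has $\cR_s\to0$. Throughout, $s$ is large, and \emph{negligible} means smaller than every fixed power of $1/s$. Set
\[
b=\lceil n^{1/3}\rceil,\quad \rho=\frac1b,\quad N=8b^2,\quad H=\lceil\log^2b\rceil,\quad
k_1=\Big\lfloor\frac{NH^2b^{2-2/p}}s\Big\rfloor,\quad \theta_0^2=\frac{k_1}{NH^2}.
\]
The condition on $\beta$ gives $b^{3-2/p+c_0}\le s\le n\le b^3$ for some $c_0>0$. Hence $1\le k_1=o(b)$, and
\begin{equation}\label{eq:par}
\tfrac12\le s\rho^{2-2/p}\theta_0^2\le1,\qquad \theta_0^2\le1/b,\qquad d\rho^5\ge s .
\end{equation}

\subsubsection{A family of distributions}

Call $\xi\in[-1,1]^N$ \emph{regular} if
\[
\frac{\theta_0^2}3\le\theta^2:=\frac1N\sum_j\xi_j^2\le\theta_0^2\qquad\text{and}\qquad\Big(\frac1N\sum_j|\xi_j|^p\Big)^{1/p}\le2(\gamma_p+1)\theta_0 .
\]
For $S\subseteq\{1,\dots,d\}$, define a law $Q_{\xi,S}$ of $V\in\{0,\pm1\}^d$ as follows. Draw $j$ uniformly from $\{1,\dots,N\}$ and a uniform sign $\varepsilon$. Given these, the coordinates are independent, with
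\[
\PP(V_\ell=\pm1\mid j,\varepsilon)=\frac\rho2\{1\pm\varepsilon\xi_jI(\ell\in S)\}.
\]
Let $Y=\rho^{-1/p}V$, which is centered, and let $\Gamma$ be its covariance matrix.

Suppose that $\xi$ is regular and $|S|\le4s$. The conditional mean of $V$ has Euclidean norm at most $2\rho\sqrt s|\xi_j|$. For unit $u$, Rosenthal's inequality applied conditionally and \eqref{eq:par} give
\[
\E|\langle Y,u\rangle|^p\le\frac C\rho\big\{\rho+\rho^{p/2}+(\rho\sqrt s\,\theta_0)^p\big\}\le C' .
\]
For distinct $k,\ell\in S$ we have $\Gamma_{k\ell}=\rho^{2-2/p}\theta^2\in[1/(6s),1/s]$. All other off-diagonal entries vanish.

By Lemma~\ref{lem:embed}, there is a polynomial-time estimator $\hG$ such that
\begin{equation}\label{eq:acc}
\big(\E\|\hG-\Gamma\|_{(s)}^2\big)^{1/2}\le R=o(1)
\end{equation}
uniformly over these laws. We permute the coordinates at random before applying $\hG$, and undo the permutation afterwards. This preserves \eqref{eq:acc}. It also makes the joint law of the data and $\hG$ invariant under all permutations of the coordinates that preserve $S$.

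\subsubsection{One entry reveals the size of $S$}

\begin{lemma}\label{lem:entry}
Let $\xi$ be regular and $\{1,2\}\subseteq S$. For $n$ independent observations from $Q_{\xi,S}$,
\[
\E\hG_{12}\ge\frac{1/6-4R}s\ \ \text{if }s\le|S|\le4s,\qquad\qquad|\E\hG_{12}|\le\frac{CR}s\ \ \text{if }S=\{1,2\}.
\]
In both cases $\E\hG_{12}^2\le1$.
\end{lemma}

\begin{proof}
The last claim follows from \eqref{eq:acc}. Let $\Delta=\hG-\Gamma$, and let $v\in\{0,\pm1\}^d$ have $h$ nonzero coordinates. Then
\begin{equation}\label{eq:avg}
\Big|\sum_{k\ne\ell}\Delta_{k\ell}v_kv_\ell\Big|\le\|\Delta\|_{(s)}\times\begin{cases}2h,&h\le s,\\ 2h(h-1)/(s-1),&h\ge s.\end{cases}
\end{equation}
In the first case, the quadratic form and its diagonal part are each at most $h\|\Delta\|_{(s)}$ in absolute value. The second case follows from the first by averaging over the $s$-element subsets of the support of $v$.

If $|S|\ge s$, take $v$ to be the indicator of $S$. By symmetry, $|\E\Delta_{12}|\le2R/(s-1)\le4R/s$. This proves the first bound.

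Now let $S=\{1,2\}$, and let $\E_0$ denote expectation under $Q_{\xi,\emptyset}$, for which $\Gamma$ is diagonal. For $T\subseteq\{1,\dots,n\}$ write $V_{T\ell}=\prod_{i\in T}V_{i\ell}$. The likelihood ratio of the sample relative to $Q_{\xi,\emptyset}$ is $\prod_i(1+\theta^2V_{i1}V_{i2})$. Hence
\begin{equation}\label{eq:expand}
\E\hG_{12}=\sum_T\theta^{2|T|}\,\E_0\big[\Delta_{12}V_{T1}V_{T2}\big].
\end{equation}

Suppose that $|T|\le5$. The number $h$ of nonzero coordinates of $(V_{T\ell})_{\ell\le d}$ is binomial with mean $\bar h=d\rho^{|T|}\ge s$, so $\E_0h^4\le C\bar h^4$. By symmetry, \eqref{eq:avg} and the Cauchy--Schwarz inequality,
\[
\big|\E_0[\Delta_{12}V_{T1}V_{T2}]\big|\le\frac{\E_0\big[\|\Delta\|_{(s)}(2s+4h^2/s)\big]}{d(d-1)}\le\frac{CR}s\,\rho^{2|T|}.
\]
Since $\sum_T(\theta\rho)^{2|T|}\le\exp(n\theta^2\rho^2)\le e$, these terms contribute at most $CR/s$ to \eqref{eq:expand}.

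The functions $V_{T1}V_{T2}$ are orthogonal under $\E_0$, with squared norms $\rho^{2|T|}$. Since $n\theta^4\rho^2\le1/b$,
\[
\E_0\Big(\sum_{|T|\ge6}\theta^{2|T|}V_{T1}V_{T2}\Big)^2\le\sum_{j\ge6}\frac{b^{-j}}{j!}\le b^{-6}\le s^{-2}.
\]
By the Cauchy--Schwarz inequality, the remaining terms contribute at most $R/s$.
\end{proof}

\subsubsection{The reduction}

Consider the problem in Conjecture~\ref{conj} with $M_1=b^2$ rows, of which $k_1$ are planted, and $M_2=s^3(d-2)$ columns, of which $k_2=2s^4$ are planted. These parameters satisfy its hypotheses.

Split the columns into $s^3$ batches of size $d-2$. Under the alternative, the number of planted columns in a batch is hypergeometric with mean $2s$. Except with negligible probability, it lies in $[s,3s]$ for every batch. We condition on the planted positions, which makes the batches independent. Each batch is processed as follows, with fresh randomness. If a step fails, the test returns an arbitrary answer.

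\medskip\noindent\emph{Step 1: add two planted columns.}
Form $N$ pairs of signs, of which $k_1$ are set to $(+1,+1)$ and the rest are independent and uniform. Except with negligible probability, at least $b^2$ pairs equal $(+1,+1)$. Append the $b^2$ rows of the batch to $b^2$ such pairs, and append fresh uniform rows to all other pairs. This gives an $N\times d$ matrix.

Let $S$ consist of the indices $1,2$ and, under the alternative, the planted columns of the batch. The pairs $(+1,+1)$ are interchangeable. We may therefore regard the $k_1$ forced pairs as those attached to the planted rows or, under the null, to any $k_1$ rows of the batch. Up to the order of its rows, the new matrix thus consists of independent uniform signs, except that $k_1$ rows equal $+1$ on $S$.

\medskip\noindent\emph{Step 2: Gaussianize and rotate.}
Let $\zeta=H^{-1/2}$. Replace each sign $\pm1$ by an independent draw from the density
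\[
\phi_\pm(x)=\phi(x)\Big\{1\pm\big(e^{\zeta(x-\zeta/2)}-1\big)\,I\big(|x-\zeta/2|\le\tfrac1{2\zeta}\big)\Big\}.
\]
These functions lie between $0$ and $2\phi$. They integrate to one, because $N(0,1)$ and $N(\zeta,1)$ give equal mass to any interval centered at $\zeta/2$. They can be sampled by rejection, with negligible probability of failure after $H$ trials.

A uniform sign becomes exactly $N(0,1)$. A planted sign becomes $N(\zeta,1)$ up to total variation $e^{-cH}$, which is negligible. Now multiply the matrix on the left by a Haar orthogonal matrix, after which the order of the rows is irrelevant. Let $\sigma$ be uniform on the sphere of radius $\sqrt N$ in $\RR^N$. Up to negligible total variation, the resulting entries are, conditionally on $\sigma$, independent with laws
\[
N\big(\sqrt H\,\theta_0\sigma_jI(\ell\in S),\,1\big),\qquad j\le N,\ \ell\le d .
\]

\medskip\noindent\emph{Step 3: clone.}
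For each entry $x$, draw independent standard normal variables $g_1,\dots,g_H$ with average $\bar g$. The variables $H^{-1/2}x+g_r-\bar g$, $r\le H$, are independent $N(\theta_0\sigma_jI(\ell\in S),1)$. Keep their signs. Cell $(j,\ell)$ now holds $H$ independent signs with mean $\xi_jI(\ell\in S)$, where $\xi_j=2\Phi(\theta_0\sigma_j)-1$.

The vector $\xi$ is regular except with negligible probability. To see this, write $\sigma=\sqrt N\,G/\|G\|_2$ with $G\sim N(0,I_N)$. By Gaussian concentration, except with negligible probability,
\[
\|G\|_2\ge\sqrt N/2,\qquad\|G\|_p\le(\gamma_p+1)N^{1/p},\qquad\|G\|_\infty\le\sqrt b/2 .
\]
Then $\theta_0|\sigma_j|\le1$ for all $j$. Regularity follows from $0.68\,x\le2\Phi(x)-1\le x$ on $[0,1]$.

\medskip\noindent\emph{Step 4: generate observations.}
For each $i\le n$, draw a uniform index $j_i$ and a uniform sign $\varepsilon_i$. Independently for each $\ell$, set $V_{i\ell}=0$ with probability $1-\rho$. Otherwise let $V_{i\ell}$ be $\varepsilon_i$ times an unused sign from cell $(j_i,\ell)$.

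With an unlimited supply of signs, these observations would be exactly i.i.d.\ from $Q_{\xi,S}$, given $\xi$. The number of requests to a cell is binomial with mean $n\rho/N\le1$, so it exceeds $H$ with probability at most $1/H!$. The probability that any cell runs out is negligible.

\medskip\noindent\emph{The test.}
Compute $\hG_{12}$ for each batch. Reject the null hypothesis if the average of these $s^3$ values exceeds $1/(12s)$. All steps take polynomial time.

Up to negligible total variation, and conditionally on the pairs $(\xi,S)$, the values are independent and Lemma~\ref{lem:entry} applies to each. Their average has mean $o(1/s)$ under the null and at least $(1/6-o(1))/s$ under the alternative. Its variance is at most $s^{-3}$. By Chebyshev's inequality, both error probabilities tend to zero. This contradicts Conjecture~\ref{conj} and proves (i).

\subsubsection{Larger sample sizes}

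For (ii), let $n_0=\lfloor s^\beta\rfloor$ and $\pi=n_0/(2n)$. Let $Y$ have one of the laws constructed above for sample size $n_0$. Let $Y'=\pi^{-1/4}Y$ with probability $\pi$, and $Y'=0$ otherwise. The projections of $Y'$ have the same fourth moments as those of $Y$, and its covariance matrix is $\sqrt\pi\,\Gamma$.

From $n_0$ copies of $Y$ we can simulate $n$ copies of $Y'$, unless a binomial variable with mean $n_0/2$ exceeds $n_0$. On this negligible event we output zero. By Lemma~\ref{lem:embed}, a polynomial-time estimator with $\cR_s=o(\sqrt\pi)$ at sample size $n$ would therefore give \eqref{eq:acc} at sample size $n_0$. We have shown that \eqref{eq:acc} contradicts Conjecture~\ref{conj}. \qed

\section{Proof of Corollary~\ref{cor:band}}

Let $\omega_n=\sqrt n\log n$ if $p=4$ and $\omega_n=n^{1-2/p}$ if $p>4$. Take $q=\lfloor\omega_n^{1/(\alpha+1)}\rfloor$ and $\lambda=(1\wedge M)(2q)^{-\alpha}/2$. For large $n$ we have $2q\le n\le d$, and hence $\omega\le\omega_n$.

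For a law in the class $\cP'$ of Proposition~\ref{prop:lower}, the sum $\sum_{k:|k-\ell|>h}|\sigma_{k\ell}|$ vanishes if $h\ge2q$. Otherwise it is at most $2\lambda\le Mh^{-\alpha}$. Thus $\cP'\subseteq\cP_{p,\alpha}$. The risk is therefore at least $c\min\{\lambda,q/\omega_n\}$, which is of order $\omega_n^{-\alpha/(\alpha+1)}$. \qed

\end{document}
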